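# Densest k-Points: Approximation Schemes Sensitive to the Outlier Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$, the Densest-kPoints problems ask for $k$ of them and a center minimizing the sum of distances (Median) or of squared distances (Mean). Ding, Ma, and Yang gave $(1+\epsilon)$-approximations in time $n^{O(1/\epsilon^4)}$ and $n^{O(1/\epsilon)}$, respectively. Shenmaier lowered the first exponent to $O(\frac1\epsilon\log\frac1\epsilon)$.

We solve the Median version deterministically in time $(n/k)^{O(1/\epsilon)}nd$ when $k\le n/2$, and in time $(1/\eta)^{O(\eta^2/\epsilon)}\epsilon^{-O(1)}nd$ when the outlier fraction $\eta=1-k/n$ is below $1/2$. The scheme is therefore fully polynomial for up to $\sqrt\epsilon\,n$ outliers. Under Gap-ETH, the latter exponent is optimal up to the factor $\log(1/\eta)$, while the optimal exponent for the Mean version is $\Theta(\eta/\epsilon)$. So with few outliers, Median is the easier problem. For small $k$, we show that both versions need time $n^{\Omega(1/\sqrt\epsilon)}$ under Gap-ETH.

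## 1 Introduction

Finding one tight cluster among irrelevant points is a basic task in robust statistics and facility location. For a multiset $C\subset\mathbb R^d$ and a point $q$, write

$$\mathrm{med}(C,q)=\sum_{x\in C}\|x-q\|,\qquad \mathrm{mean}(C,q)=\sum_{x\in C}\|x-q\|^2 .$$

The input is a multiset $P$ of $n$ points and an integer $1\le k<n$. The **Densest-kPoints-Median** problem asks for $C\subseteq P$ of size $k$ and $q\in\mathbb R^d$ minimizing $\mathrm{med}(C,q)$. The **Densest-kPoints-Mean** problem minimizes $\mathrm{mean}(C,q)$ instead. They are also known as geometric median with outliers and $k$-variance.

Throughout, OPT is the optimal cost, $0<\epsilon\le1/2$, and

$$\eta=1-k/n,\qquad s=\min\{k,n-k\}.$$

Running times count arithmetic operations, comparisons and square roots on reals. Logarithms and exponentials are needed only to set parameters. We write $\mathrm{avg}(C)$ for the centroid of $C$ and use a standard identity.

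**Fact 1.1** $\mathrm{mean}(C,q)=\mathrm{mean}(C,\mathrm{avg}(C))+|C|\,\|q-\mathrm{avg}(C)\|^2$.

**Outline and Contributions.** Section 2 reviews earlier work and prepares two core-set tools. Section 3 derives lower bounds from Binary Quadratic Programming. Section 4 gives the algorithms, and Section 5 lists what remains open.

Our main result is Theorem 4.5, shown in the first two rows below. It improves the Median bounds of [7, Theorems 4.4 and 4.6] and the later bounds in Section 2.1.

| Version | Our deterministic time | Lower bound (Gap-ETH, any fixed rational $\eta$) |
|---|---|---|
| Median, $k\le n/2$ | $(n/k)^{O(1/\epsilon)}nd$ | $2^{\Omega(1/\epsilon)}$ |
| Median, $k>n/2$ | $2^{O(\eta^2\log(1/\eta)/\epsilon)}\epsilon^{-O(1)}nd$ | $2^{\Omega(\eta^2/\epsilon)}$ |
| Mean, $k\le n/2$ | $(n/k)^{O(1/\epsilon)}nd$ | $2^{\Omega(1/\epsilon)}$ |
| Mean, $k>n/2$ | $O(2^{O(\eta/\epsilon)}nd)$ | $2^{\Omega(\eta/\epsilon)}$ |

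All hidden constants are absolute. Theorem 3.5 adds the lower bound $n^{\Omega(1/\sqrt\epsilon)}$ for $\epsilon^{-2}\le k\le\sqrt n$. The Mean upper bound derandomizes a bound that follows directly from known sampling. We do not treat the Center version of [7].

## 2 Core-Sets: Earlier Work and Two Tools

### 2.1 Enumeration and sampling

Ding, Ma, and Yang [7] enumerate the core-sets of [2, 11]. This takes time $n^{O(1/\epsilon^4)}$ for Median and $n^{O(1/\epsilon)}$ for Mean; see also [19] for Mean. For $k=\Omega(n)$ they sample instead, and the dependence on $\epsilon$ becomes $2^{O(1/\epsilon^4)}$ and $2^{O(1/\epsilon)}$. The best bound we know for Median with unrestricted $k$ is Shenmaier's $O(n^{\lceil\log_2(2/\epsilon)/\epsilon\rceil+1}d)$ [20, 21].

A uniform sample of $m$ points lies inside the optimal set with probability $(k/n)^m$. A good center can be computed from $O(1/\epsilon)$ samples for Mean [11], and from $O(1/\epsilon^2)$ samples for Median [5]; see also [3]. This gives randomized schemes with $(n/k)^{O(1/\epsilon)}$ and $(n/k)^{O(1/\epsilon^2)}$ trials. For Median with few outliers the resulting exponent is $\eta/\epsilon^2$, which we improve in both parameters.

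Deterministic algorithms for related problems include constant approximations for 1-center with outliers [15] and schemes for clustering without outliers [6]. Shenmaier [21] showed that the Median version is W[1]-hard in $k$ and has no fully polynomial scheme unless P = NP. These results do not exclude time $f(\epsilon)\,\mathrm{poly}(n,d)$. The recent lower bounds of [13] concern clustering with many centers.

### 2.2 Core-sets for Gaussian sums

The first tool serves only for derandomization. It adapts blockwise halving [4], which has been applied to kernels in [12, 17]. We use the standard fact that $B$ pairwise or 4-wise independent variables, uniform on a set of size $2^a$, have an explicit sample space of size $(2^aB)^{O(1)}$ [1].

**Lemma 2.1** *Let $\pi$ be a distribution on $n$ points of $\mathbb R^d$, and let $0<\gamma\le1/2$. In deterministic time $\gamma^{-O(1)}nd$ we can find a multiset $S$ of these points, whose size is a power of two and at most $\gamma^{-O(1)}$, such that for all $c\in\mathbb R^d$ and $\beta\ge0$,*

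$$\Big|\mathbf E_{x\in S}\,e^{-\beta\|x-c\|^2}-\mathbf E_{x\sim\pi}\,e^{-\beta\|x-c\|^2}\Big|\le\gamma .$$

*Proof.* We first halve a block $x_1,\dots,x_B$, where $B$ is even. Group the points into couples. Give the members of couple $a$ the signs $\xi_a$ and $-\xi_a$, where the $\xi_a$ are 4-wise independent uniform signs. Let $\chi_i$ be the sign of $x_i$.

Sort the $B^2$ ordered pairs $(i,j)$ by $\|x_i-x_j\|$, and cut the list into $B$ runs of length $B$. Let $G_r$ be the sum of $\chi_i\chi_j$ over those pairs in run $r$ that join different couples. Each monomial $\xi_a\xi_b$ occurs at most 8 times, so $\mathbf E\,G_r^2\le8B$. By searching the sample space we find signs with $\sum_r|G_r|\le\sqrt8B^{3/2}$.

Only $2B$ pairs lie within a couple. Hence the sum of $\chi_i\chi_j$ over any prefix of the list has absolute value at most $\sqrt8B^{3/2}+3B\le6B^{3/2}$.

Let $K(x,y)=e^{-\beta\|x-y\|^2}$. Its values lie in $[0,1]$ and do not increase along the list. Summation by parts gives $\sum_{i,j}\chi_i\chi_jK(x_i,x_j)\le6B^{3/2}$. Since $K$ is positive semidefinite and $K(c,c)=1$, Cauchy–Schwarz gives $|\sum_i\chi_iK(x_i,c)|\le3B^{3/4}$. Keeping the positive points therefore changes every Gaussian average by at most $3B^{-1/4}$. This takes time $B^{O(1)}d$.

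Now round $\pi$ to a uniform multiset whose size is a power of two in $[2n/\gamma,4n/\gamma)$. The error is at most $\gamma/2$. Put $\gamma'=\gamma/50$. In round $i=1,2,\dots$, let $M_i$ be the current size, and stop if $M_i\le\gamma'^{-4}$. Otherwise split the multiset into blocks of size $B_i$ and halve each block. Here $B_i$ is the smaller of $M_i$ and the least power of two that is at least $(i^2/\gamma')^4$.

The rounds add error at most $\sum_i(3\gamma'/i^2+3M_i^{-1/4})\le24\gamma'<\gamma/2$. They take time $\gamma^{-O(1)}nd\sum_i i^{O(1)}2^{-i}=\gamma^{-O(1)}nd$. □

### 2.3 Core-sets for sums of unit vectors

The second tool approximates all well-spread combinations of given unit vectors. It combines Maurey's sampling argument [18] with rejection sampling in the style of [10].

**Lemma 2.2** *Let $u_1,\dots,u_n$ be unit vectors, $p$ a probability vector, $A\ge2$ and $\delta>0$. In deterministic time $O(A^{O(1/\delta^2)}nd)$ we can list $A^{O(1/\delta^2)}$ vectors with the following property. Whenever*

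$$\sum_i|\lambda_i|\le1\quad\text{and}\quad\sum_i\lambda_i^2/p_i\le A\qquad(\text{with }0/0=0),$$

*some listed vector is within $\delta$ of $y=\sum_i\lambda_iu_i$.*

*Proof.* If $\delta\ge1$, list only $0$. Otherwise put $L=\ln(6A)$ and $b_0=2L/\delta$. Let $\pi$ give mass $p_i/2$ to each of $\pm u_i$. Apply Lemma 2.1 to $\pi$ with $\gamma=e^{-2b_0}/2$. We get a multiset $S$ of size $M=e^{O(L/\delta)}$, whose elements we treat as distinct. Let $U$ be the uniform distribution on $S$.

*Step 1: $y$ is close to a well-spread average of $S$.* Let $\nu_0$ put mass $|\lambda_i|$ on $\mathrm{sgn}(\lambda_i)u_i$ and spread the remaining mass according to $\pi$. Its mean is $y$. By Jensen's inequality, its relative entropy satisfies

$$\mathrm{KL}(\nu_0\|\pi)\le\ln\sum_u\frac{\nu_0(u)^2}{\pi(u)}\le\ln(2A+1)\le\ln(3A).$$

For a distribution $\mu$, let $\Lambda_\mu(\theta)=\ln\mathbf E_\mu e^{\langle\theta,u\rangle}$. The Gibbs variational formula states that

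$$\Lambda_\mu(\theta)=\max_\nu\big[\langle\theta,\mathbf E_\nu u\rangle-\mathrm{KL}(\nu\|\mu)\big].$$

Let $0<b=\|\theta\|\le b_0$. For unit $u$ we have $e^{\langle\theta,u\rangle}=e^b e^{-\frac b2\|u-\theta/b\|^2}$, and the last factor is at least $2\gamma$. So Lemma 2.1 gives

$$\Lambda_U(\theta)\ge\Lambda_\pi(\theta)-\ln2\ge\langle\theta,y\rangle-L .$$

The function $\mathrm{KL}(\nu\|U)+\langle\theta,y-\mathbf E_\nu u\rangle$ is convex in $\nu$ and affine in $\theta$. By the minimax theorem,

$$\min_\nu\big[\mathrm{KL}(\nu\|U)+b_0\|y-\mathbf E_\nu u\|\big]=\max_{\|\theta\|\le b_0}\big[\langle\theta,y\rangle-\Lambda_U(\theta)\big]\le L .$$

Thus some $\nu$ on $S$ has $\mathrm{KL}(\nu\|U)\le L$ and a mean $y'$ within $\delta/2$ of $y$.

*Step 2: $y'$ has a short description.* Let $m=\lceil16/\delta^2\rceil$ and $w(u)=M\nu(u)$. Draw pairwise independent uniform elements $X_1,\dots,X_{mM}$ of $S$. Form a set $J$ of indices using independent coins: if $l\le m\lceil w(X_l)\rceil$, include $l$ with probability $w(X_l)/\lceil w(X_l)\rceil$.

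For each $u\in S$, the expected number of $l\in J$ with $X_l=u$ is $m\nu(u)$. Hence $\hat y=\frac1m\sum_{l\in J}X_l$ has mean $y'$. Pairwise independence gives $\mathbf E\|\hat y-y'\|^2\le\mathbf E|J|/m^2=1/m$. So $\|\hat y-y'\|\le\delta/2$ with probability at least $3/4$.

Give index $l$ the price $\ln(2\lceil l/m\rceil)$. Since $\ln\lceil w\rceil\le\ln w+1/w$ for $w>0$, the expected total price of $J$ is at most

$$m\sum_{u:\,\nu(u)>0}\nu(u)\Big(\ln2+\ln w(u)+\frac1{w(u)}\Big)\le m(L+2).$$

By Markov's inequality, some outcome has both $\|\hat y-y\|\le\delta$ and total price at most $Z=2m(L+2)$.

The algorithm lists $\hat y$ for every sequence $(X_l)$ in the sample space and every $J$ of price at most $Z$. The number of such $J$ is at most

$$e^{2Z}\prod_l\big(1+(2\lceil l/m\rceil)^{-2}\big)\le e^{2Z+m}.$$

This family is closed under taking subsets, so depth-first search enumerates it. The list has size $(mM)^{O(1)}e^{O(mL)}=A^{O(1/\delta^2)}$, and the time bound follows. □

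## 3 From Binary Quadratic Programming to Densest k-Points

Ding, Ma, and Yang [7] relate quadratic programs to the Mean version through a Cholesky factorization. Here we make such a connection preserve approximation gaps, for both versions.

### 3.1 A gap problem and a lifting

We assume randomized **Gap-ETH** [8, 14]. It says that, for some constant $c>0$, no randomized $O(2^{cN})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment falsifies a certain constant fraction of the clauses.

For a constant $g>0$, an instance of **Gap-BQP** is a positive semidefinite $N\times N$ matrix $Q$ with operator norm $\|Q\|\le1$, together with $a\in[g,1]$. In a YES instance, some $\sigma\in\{\pm1\}^N$ has $\sigma^TQ\sigma\ge aN$. In a NO instance, all such $\sigma$ have $\sigma^TQ\sigma\le(a-g)N$.

**Claim 3.1** *For suitable constants $g,c_0>0$, Gap-BQP has no randomized $O(2^{c_0N})$-time algorithm under Gap-ETH.*

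*Proof.* There are linear-size gap-preserving reductions to bounded-occurrence 3-SAT [16], and from there to bounded-occurrence Max-2-SAT [9]. If the result has $N'$ variables, the gap is $\Omega(N')$. Up to an additive constant, the number of satisfied clauses is $\langle b,\sigma\rangle+\sigma^TB\sigma$, with $\|b\|=O(\sqrt{N'})$ and $\|B\|=O(1)$.

Add $N'$ new sign variables and multiply the linear term by their average. The new expression is affine in this average and invariant under negating all variables, so the maximum is unchanged. It is a quadratic form of norm $O(1)$. Add a multiple of the identity and rescale. □

Given vectors $v_i\in\mathbb R^N$ of norm at most 1, their *lifts* are the unit vectors $x_i=(v_i,\sqrt{1-\|v_i\|^2}\,e_i)$, where the $e_i$ are orthonormal. Shenmaier [21] also uses private coordinates to bring the median close to the centroid. For an index set $T$,

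$$\Big\|\sum_{i\in T}x_i\Big\|^2=|T|+\Gamma(T),\qquad\text{where }\ \Gamma(T)=\Big\|\sum_{i\in T}v_i\Big\|^2-\sum_{i\in T}\|v_i\|^2. \tag{1}$$

All gaps below are at least inverse polynomial in $n$, so coordinates may be rounded to $O(\log n)$ bits.

**Lemma 3.2** *Let $C$ consist of $k$ lifts with centroid $\bar x$. Suppose $\|\sum_Cv_iv_i^T\|\le H$, where $H\ge1$. Then*

$$\tfrac1k\min_q\mathrm{mean}(C,q)=1-\|\bar x\|^2,\qquad \tfrac1k\min_q\mathrm{med}(C,q)=1-\tfrac12\|\bar x\|^2-O(H^2/k^2).$$

*Proof.* The first formula is Fact 1.1. With Cauchy–Schwarz, it bounds the second quantity from above by $\sqrt{1-\|\bar x\|^2}\le1-\frac12\|\bar x\|^2$.

For the lower bound, put $\lambda=2H/k$. The Gram matrix of $C$ has norm at most $H+1$, so $\mathbf E_{x\in C}\langle x,q\rangle^2\le\lambda\|q\|^2$ for all $q$. Let $c$ be a median of $C$. It lies in the convex hull of $C$, so $\|c\|\le1$. Averaging $\|x-c\|\ge\sqrt{1+\|c\|^2}-2|\langle x,c\rangle|$ gives

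$$1\ge1+\|c\|^2/3-2\sqrt\lambda\,\|c\| .$$

Hence $\|c\|\le6\sqrt\lambda$. Now apply $\sqrt t\ge1+\frac{t-1}2-\frac{(t-1)^2}2$, valid for $t\ge0$, with $t=\|x-c\|^2$. We get

$$\mathbf E_{x\in C}\|x-c\|\ge1+\tfrac12\|c\|^2-\langle\bar x,c\rangle-\|c\|^4-4\lambda\|c\|^2\ge1-\tfrac12\|\bar x\|^2-O(\lambda^2).\qquad\square$$

### 3.2 The dependence on the outlier fraction

**Lemma 3.3** *There is a constant $c_1>0$ such that the following holds for all $n,k,\epsilon$ and all $N$ above an absolute constant. Gap-BQP reduces in polynomial time to one $(1+\epsilon)$-approximation with parameters $n$, $k$ and $d\le2n$, provided that*

$$N\le c_1\min\Big\{s,\frac s{\epsilon k}\Big\}\ \text{ for Mean},\qquad N\le c_1\min\Big\{s,\frac{s^2}{\epsilon k^2}\Big\}\ \text{ for Median}.$$

*Proof.* Write $Q=V^TV$ and let $h=\lfloor s/N\rfloor$. For small $c_1$ we have $h\ge2/g$. Let the $v_i$ consist of $h$ copies of each column of $V$, $h$ copies of its negative, and some zero vectors.

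Every subset sum has the form $hV\xi$ with $\xi\in[-1,1]^N$. In a NO instance, convexity gives $\Gamma(T)\le h^2(a-g)N$ for all $T$. In a YES instance, the $hN$ vectors whose signs agree with the witness give $\Gamma\ge h^2aN-hN$, and adding zero vectors does not change $\Gamma$. The two bounds differ by

$$\Delta\ge gh^2N/2=\Omega(s^2/N).$$

*Median.* Use $n$ lifts in total. Since $hN\le s$, there are enough zero vectors to complete the witness set to size $k$. Apply (1) and Lemma 3.2 with $H=2h$. For large $N$, the YES and NO bounds on $\mathrm{OPT}/k$ differ by at least

$$\Delta/(2k^2)-O(h^2/k^2)=\Omega\big(s^2/(Nk^2)\big).$$

This exceeds $2\epsilon$ for small $c_1$, while $\mathrm{OPT}/k\le1$.

*Mean.* Use $n-k+s$ lifts and $k-s$ copies of the origin. Any $k$ points include a set $T$ of at least $s$ lifts, and by (1) their cost is $|T|(1-1/k)-\Gamma(T)/k$. In a YES instance, complete the witness set to exactly $s$ lifts using zero vectors, and take all copies of the origin. The cost is then at most $s$. The YES and NO bounds differ by $\Delta/k=\Omega(s^2/(Nk))$, which exceeds $2\epsilon s$ for small $c_1$. □

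Fix a rational $\eta\in(0,1)$, and note that $s/k\ge\eta$. Given $N$, choose $n=O_\eta(N)$ with $\eta n$ integral and $c_1s\ge N$. Take $\epsilon=c_1\eta/N$ for Mean and $\epsilon=c_1\eta^2/N$ for Median. Claim 3.1 then gives the following, with $c_2=c_0c_1/2$.

**Theorem 3.4** *Assume Gap-ETH. There is an absolute constant $c_2>0$ such that, for every rational $\eta\in(0,1)$, instances with $k=(1-\eta)n$ cannot be $(1+\epsilon)$-approximated in time $2^{c_2\eta/\epsilon}(nd/\epsilon)^{O(1)}$ for Mean, or in time $2^{c_2\eta^2/\epsilon}(nd/\epsilon)^{O(1)}$ for Median.*

### 3.3 The case of small k

For small $k$ we use random sign vectors. Their longest $k$-point averages have nearly equal coordinates in absolute value, so they encode sign assignments. A small perturbation by $Q$ then favors good assignments.

Let $K\ge2$ be a large constant. Fix $\epsilon$ so small that $\delta_0=K\epsilon^{1/4}\le1/4$. Take a Gap-BQP instance with $N\to\infty$, put $n=\lceil e^{\delta_0^2N}\rceil$, and let $\epsilon^{-2}\le k\le\sqrt n$. Then $L=\ln(n/k)$ lies in $[\delta_0^2N/2,\ \delta_0^2N]$. For $|t|\le1$ define

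$$\phi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\in[t^2/2,\ t^2].$$

By the usual binomial estimates, the average of $m$ uniform signs equals a feasible value $t$ with probability between $e^{-m\phi(t)}/(m+1)$ and $e^{-m\phi(t)}$.

Let $\delta\in[0,1]$ be largest such that $(1+\delta)N/2$ is an integer and $N\phi(\delta)\le L-2\ln N$. Then $L=N\phi(\delta)+o(N)$ and $\delta_0/2\le\delta<1/2$. Draw $z_1,\dots,z_n$ independently and uniformly from $\{\pm1\}^N$. Three events hold with probability $1-o(1)$.

**(a)** *For a fixed $\sigma\in\{\pm1\}^N$, at least $k$ of the $z_i$ satisfy $\langle z_i,\sigma\rangle=\delta N$.* Their number is binomial with mean at least $kN^2/(N+1)$.

**(b)** *Every average $y$ of $k$ of the $z_i$ satisfies $\sum_j\phi(y_j)\le N(\phi(\delta)+\epsilon)$.* There are at most $e^{k(L+1)}$ subsets and $(k+1)^N$ possible averages. By a union bound, except with probability $(k+1)^{-N}$, all subsets have
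$$\sum_j\phi(y_j)\le L+1+2N\ln(k+1)/k .$$
This suffices because $k\ge\epsilon^{-2}$ and $\epsilon$ is small.

**(c)** *Every $k$ of the $z_i$ satisfy $\|\sum z_iz_i^T\|=O(k\delta^2N)$.* A random $k\times N$ sign matrix has norm $O(\sqrt k+\sqrt N+t)$ except with probability $2e^{-t^2}$ [22, Theorem 4.4.5]. Take $t^2=k(L+1)+N$, apply a union bound, and use $k\delta^2\ge1$ and $L\le4\delta^2N$.

Put $\kappa=g\delta^2/36$ and $M=I+\kappa Q$. We compare the largest value of $y^TMy$ over $k$-point averages $y$ in the two cases.

*YES case.* Let $\sigma$ be a witness. By (a), some average has $\langle y,\sigma\rangle=\delta N$. Since $M^{-1}\preceq I-\kappa Q+\kappa^2I$, Cauchy–Schwarz gives

$$y^TMy\ge\frac{\delta^2N^2}{\sigma^TM^{-1}\sigma}\ge\delta^2N(1+\kappa a-\kappa^2). \tag{2}$$

*NO case.* Let $y$ be any average, $\sigma\in\{\pm1\}^N$ its sign pattern, and $D=\|y-\delta\sigma\|$. The power series shows that $\psi(w)=\phi(\sqrt w)$ has $\psi''\ge1/6$ and $\psi'(\delta^2)\in[1/2,1]$. So (b) gives

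$$\psi'(\delta^2)\big(\|y\|^2-\delta^2N\big)+\tfrac1{12}\sum_j(y_j^2-\delta^2)^2\le\epsilon N .$$

The last sum is at least $\delta^2D^2$. Hence $\|y\|^2\le\delta^2N+2\epsilon N-\delta^2D^2/12$. Also,

$$y^TQy\le\big(\delta\sqrt{(a-g)N}+D\big)^2\le\delta^2(a-g/2)N+3D^2/g .$$

By the choice of $\kappa$, the terms in $D^2$ cancel:

$$y^TMy\le\delta^2N(1+\kappa a-\kappa g/2)+2\epsilon N. \tag{3}$$

The bounds (2) and (3) differ by at least $(g^2\delta^4/144-2\epsilon)N$.

Write $M=V^TV$. Let $P$ consist of the lifts of $v_i=\tau Vz_i/\sqrt N$, for a constant $\tau\le1/2$. The centroid of $k$ lifts satisfies $\|\bar x\|^2=\tau^2y^TMy/N+O(1/k)$. By (c), Lemma 3.2 applies with $H=1+O(\tau^2\delta^2k)$. In both versions, the YES and NO bounds on $\mathrm{OPT}/k\le1$ therefore differ by at least

$$\frac{\tau^2}2\Big(\frac{g^2\delta^4}{144}-2\epsilon\Big)-O\Big(\tau^4\delta^4+\frac1k\Big).$$

The hidden constant is absolute, $\delta^4\ge K^4\epsilon/16$, and $1/k\le\epsilon$. Choosing first $\tau$ small and then $K$ large makes the difference exceed $2\epsilon$.

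The reduction takes time $n^{O(1)}=2^{O(K^2\sqrt\epsilon N)}$, and $d=n+N\le2n$. An algorithm with running time $O((nd)^{c_3/\sqrt\epsilon})$ would add $2^{O(c_3K^2N)}$. For small $c_3$ and $\epsilon$, this contradicts Claim 3.1.

**Theorem 3.5** *Assume Gap-ETH. There are constants $c_3,\epsilon_0>0$ such that the following holds. Fix $\epsilon\le\epsilon_0$ and a function $k(n)$, computable in $O(n)$ time, with $\epsilon^{-2}\le k(n)\le\sqrt n$ for large $n$. On instances with $k=k(n)$, neither version has a $(1+\epsilon)$-approximation in time $O((nd)^{c_3/\sqrt\epsilon})$.*

Ding, Ma, and Yang asked about faster schemes for $k\in\omega(1)\cap o(\log n)$. Theorem 3.5 rules out time $f(\epsilon)\,\mathrm{poly}(n,d)$ in that range.

## 4 Faster Algorithms for Densest k-Points

Fix an optimal solution $(C^*,c^*)$. By optimality, $C^*$ consists of $k$ nearest points to $c^*$. Let $F(q)$ be the cost of the $k$ points nearest to $q$. Linear-time selection computes it in $O(nd)$ time. Each algorithm generates candidate centers and returns the one with least $F$.

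For a current point $q$ and $x\in P$, write $x-q=a_xu_x$, where $a_x=\|x-q\|$ and $u_x$ is a unit vector, arbitrary if $x=q$.

### 4.1 A constant-factor approximation

**Lemma 4.1** *In deterministic time $(2n/k)^{O(1)}nd$ we can find a set $S_0$ of $(2n/k)^{O(1)}$ points, one of which, $q_0$, satisfies $\|q_0-c^*\|\le4\,\mathrm{OPT}/k$ for Median, or $\|q_0-c^*\|^2\le6\,\mathrm{OPT}/k$ for Mean.*

*Proof.* Let $\alpha=k/(2n)$. Apply Lemma 2.1 to the uniform distribution on $P$ with $\gamma=\alpha^2/2$.

Suppose the ball of radius $\rho>0$ about $c^*$ holds at least $k/2$ points. For $\beta=\ln(1/\alpha)/\rho^2$, the Gaussian average over $P$ at $c^*$ is at least $\alpha^2$. So some $q_0\in S_0$ has $e^{-\beta\|q_0-c^*\|^2}\ge\alpha^2/2\ge\alpha^3$, that is, $\|q_0-c^*\|\le\sqrt3\rho$.

By Markov's inequality we may take $\rho=2\,\mathrm{OPT}/k$ for Median and $\rho^2=2\,\mathrm{OPT}/k$ for Mean. If $\mathrm{OPT}=0$, let $\rho\to0$. □

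Let $\mathrm{SOL}=\min_{q\in S_0}F(q)$. Then $\mathrm{OPT}\le\mathrm{SOL}\le5\,\mathrm{OPT}$ for Median, and $\mathrm{OPT}\le\mathrm{SOL}\le7\,\mathrm{OPT}$ for Mean. If $\mathrm{SOL}=0$ we are done. Otherwise we run the following algorithms from every point of $S_0$, and analyze the run from $q_0$.

### 4.2 A $(1+\epsilon)$-approximation for the Mean version

Let $q=q_0$, and let $C_0$ be its $k$ nearest points. Put $E=7\,\mathrm{SOL}$, so that

$$F(q)\le\mathrm{mean}(C^*,q)\le E\le49\,\mathrm{OPT}.$$

Starting points with $F(q)>E$ are discarded. Put $H=2\sqrt{sE}$ and $\lambda_x=(\mathbf 1_{x\in C^*}-\mathbf 1_{x\in C_0})\,a_x/H$. Since $c^*=\mathrm{avg}(C^*)$,

$$c^*=\mathrm{avg}(C_0)+\frac Hk\sum_x\lambda_xu_x .$$

Each of $C^*\setminus C_0$ and $C_0\setminus C^*$ has at most $s$ points and satisfies $\sum a_x^2\le E$. So $\sum|\lambda_x|\le1$ by Cauchy–Schwarz.

Set $p_x=a_x^2/(2E)$ on $C_0$ and $p_x=1/(2(n-k))$ elsewhere. Then

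$$\sum_x\frac{\lambda_x^2}{p_x}\le\frac12+\frac{n-k}{2s}\le A:=\max\{2,n/k\}.$$

Since $\sum p_x\le1$, normalizing $p$ preserves this bound. Apply Lemma 2.2 with $\delta^2=\epsilon k/(196s)$, and try $\mathrm{avg}(C_0)+H\hat y/k$ for every listed $\hat y$. By Fact 1.1, one candidate costs at most $\mathrm{OPT}+H^2\delta^2/k\le(1+\epsilon)\mathrm{OPT}$.

The list has size $A^{O(s/(\epsilon k))}=(n/k)^{O(1/\epsilon)}$. For $k>n/2$ this uses $2^{s/k}\le1+s/k=n/k$.

**Theorem 4.2** *Densest-kPoints-Mean has a deterministic $(1+\epsilon)$-approximation algorithm with running time $O((n/k)^{O(1/\epsilon)}nd)$.*

### 4.3 A faster $(1+\epsilon)$-approximation for the Median version

We move toward $c^*$ by guessing directions. The natural direction is the negative gradient $G=\sum_{x\in C^*}u_x$. With few outliers, $G$ differs from the known sum over $P$ by only $\eta n$ unit vectors, so it is cheap to guess. We will show that error of order $k\sqrt\epsilon$ is always tolerable, and that much larger error is tolerable at most scales. The gradient can point poorly when $C^*$ is nearly collinear, so we add a second, short list of directions.

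Let $r=\mathrm{OPT}/k$ and $R=\mathrm{SOL}/k\in[r,5r]$. Call a pair $(q,\rho)$ *active* if

$$\rho\le4R,\qquad \rho/2<t:=\|c^*-q\|\le\rho,\qquad \mathrm{med}(C^*,q)>(1+\epsilon)\mathrm{OPT}.$$

For the analysis of an active pair, define

$$b_x=\|x-c^*\|,\qquad w_x=\frac1{\max\{b_x,t/4\}}\quad(x\in P),\qquad W=\sum_{x\in C^*}w_x .$$

These are truncated versions of Weiszfeld's weights [23].

**Lemma 4.3** *Let $(q,\rho)$ be active and $e=(c^*-q)/t$. Then:*

*(i) there is $y=\sum_{x\in C^*}\lambda_xu_x$ with $|\lambda_x|\le w_x/W$ and $\|e-G/(Wt)-y\|\le1/4$;*

*(ii) $Wt\ge\frac k4\max\{\rho/R,\ \epsilon R/\rho\}$.*

*Proof.* All sums run over $C^*$. Since $c^*$ is a median of $C^*$, there are vectors $v_x$ with $\|v_x\|\le1$, $x-c^*=b_xv_x$ and $\sum v_x=0$.

(i) We have $c^*-q=a_xu_x-b_xv_x$ for each $x$. Multiplying by $w_x$ and summing gives

$$Wt\,e=G+\sum(w_xa_x-1)u_x+\sum(1-w_xb_x)v_x .$$

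Put $\lambda_x=(w_xa_x-1)/(Wt)$. The required bound on $\lambda_x$ is equivalent to $|a_x-\max\{b_x,t/4\}|\le t$. If $b_x\ge t/4$, this is the triangle inequality. Otherwise it follows from $3t/4\le a_x\le5t/4$.

A term of the last sum vanishes unless $b_x<t/4$. In that case its norm is at most $1=w_xt/4$. So the last sum has norm at most $Wt/4$.

(ii) We claim that for every $x\in C^*$,

$$a_x-b_x-\langle v_x,c^*-q\rangle\le w_xt^2/2 .$$

If $b_x<t/4$, the left side is at most $2t=w_xt^2/2$. Otherwise use $a_x\le(a_x^2+b_x^2)/(2b_x)$ together with $a_x^2=b_x^2+2b_x\langle v_x,c^*-q\rangle+t^2$.

Summing the claim gives $\epsilon kr<Wt^2/2$. Hence $Wt\ge2\epsilon kr/t\ge\epsilon kR/(4\rho)$. Next, Cauchy–Schwarz gives

$$W\ge\frac{k^2}{\sum1/w_x}\ge\frac k{r+t/4}\ge\frac k{2R}.$$

Hence also $Wt\ge k\rho/(4R)$. □

For any $q$ and $\rho>0$, we compute two lists from the vectors $u_x$, $x\in P$.

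- **$\mathcal Y(q,\rho)$** is the list of Lemma 2.2 with $p_x$ proportional to $1/(a_x+\rho)$, $A=13n/k$ and $\delta=1/8$.
- **$\mathcal G(q,\rho)$** is built from the list of Lemma 2.2 with uniform $p$, $A=n/s$ and
$$\delta=\delta_\rho:=\frac k{32s}\max\{\rho/R,\ \epsilon R/\rho\}.$$
Replace each listed vector $z$ by $sz$ if $k\le n/2$, and by $\sum_{x\in P}u_x-sz$ otherwise.

**Lemma 4.4** *If $(q,\rho)$ is active, then some nonzero $z\in\mathcal Y(q,\rho)\cup\mathcal G(q,\rho)$ satisfies $\langle z,e\rangle\ge\|z\|/12$.*

*Proof.* Let $\omega_x=1/(a_x+\rho)$. For every $x\in P$,

$$\max\{b_x,t/4\}\le a_x+\rho\le b_x+3t\le13\max\{b_x,t/4\}.$$

Thus $\omega_x\le w_x\le13\omega_x$. The points of $C^*$ carry the $k$ largest weights $w_x$, so $\sum_P\omega_x\le\sum_Pw_x\le(n/k)W$.

The coefficients in Lemma 4.3(i) therefore satisfy $|\lambda_x|/p_x\le13n/k$. They also satisfy $\sum|\lambda_x|\le1$, so $\sum\lambda_x^2/p_x\le13n/k$. Hence some $\hat y\in\mathcal Y$ is within $1/8$ of $y$.

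Under uniform $p$, an average of $s$ of the $u_x$ has $\sum\lambda_x^2/p_x=n/s$. Apply this to $C^*$ if $k\le n/2$, and to $P\setminus C^*$ otherwise. By Lemma 4.3(ii), some $\hat G\in\mathcal G$ satisfies $\|\hat G-G\|\le s\delta_\rho\le Wt/8$.

It follows that $\|\hat G/(Wt)+\hat y-e\|\le1/2$. So one of $\hat G/(Wt)$ and $\hat y$ has inner product at least $1/4$ with $e$. Their norms are at most $21/8$ and $9/8$, both below 3. □

Put $\theta=\sqrt{575/576}$. We call the following procedure with $(q_0,4R)$.

> **MedianSearch**$(q,\rho)$:
> 1. Record $q$ as a candidate. If $\rho\le\epsilon R/5$, return.
> 2. Call MedianSearch$(q,\theta\rho)$.
> 3. For each nonzero $z\in\mathcal Y(q,\rho)\cup\mathcal G(q,\rho)$, call MedianSearch$\big(q+\frac\rho{24}\frac z{\|z\|},\ \theta\rho\big)$.

*Correctness.* Suppose that no candidate $q$ has $\mathrm{med}(C^*,q)\le(1+\epsilon)\mathrm{OPT}$. We show that every level of the recursion has a call with $\|q-c^*\|\le\rho$. The first call does, by Lemma 4.1.

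Consider such a call. If $t\le\rho/2$, Step 2 keeps the invariant. Otherwise the pair is active, and the vector from Lemma 4.4 yields a point $q'$ with

$$\|q'-c^*\|^2\le t^2-\frac{t\rho}{144}+\frac{\rho^2}{576}\le\rho^2\Big(1-\frac1{288}+\frac1{576}\Big)=\theta^2\rho^2 .$$

At the last level, some candidate is therefore within $\epsilon R/5\le\epsilon r$ of $c^*$. Its cost on $C^*$ is at most $(1+\epsilon)\mathrm{OPT}$, a contradiction.

*Running time.* There are $O(\log(1/\epsilon))$ levels, with radii $\rho_j=4R\theta^j$. A call at level $j$ has at most $(13n/k)^{O(1)}(n/s)^{O(1/\delta_{\rho_j}^2)}$ children, and its own work is $O(nd)$ times such a quantity. Moreover,

$$\sum_j\frac1{\delta_{\rho_j}^2}=\Big(\frac{32s}k\Big)^2\sum_j\min\Big\{\frac{R^2}{\rho_j^2},\ \frac{\rho_j^2}{\epsilon^2R^2}\Big\}=O\Big(\frac{s^2}{\epsilon k^2}\Big).$$

Indeed, the minimum peaks at the value $1/\epsilon$ when $\rho=\sqrt\epsilon R$, and it decays geometrically on both sides. Multiplying over the levels and including all of $S_0$, the total time is

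$$(13n/k)^{O(\log(1/\epsilon))}\,(n/s)^{O(s^2/(\epsilon k^2))}\,nd .$$

If $k\le n/2$, then $s=k$. Otherwise $n/k<2$, $n/s=1/\eta$ and $s/k\le2\eta$. This proves our main result.

**Theorem 4.5** *Densest-kPoints-Median has a deterministic $(1+\epsilon)$-approximation algorithm with running time*

$$(n/k)^{O(1/\epsilon)}\,nd\quad\text{if }k\le n/2,\qquad\qquad(1/\eta)^{O(\eta^2/\epsilon)}\,\epsilon^{-O(1)}\,nd\quad\text{if }k>n/2 .$$

Together with Section 3, this determines how many outliers a fully polynomial scheme can handle, as a power of $\epsilon$.

**Corollary 4.6** *Time $\epsilon^{-O(1)}nd$ suffices for Median when $\eta^2\le\epsilon$, and for Mean when $\eta\le\epsilon$. Under Gap-ETH, for every constant $\gamma>0$, time $(nd/\epsilon)^{O(1)}$ is impossible for Median on instances with $\eta^{2+\gamma}\le\epsilon$, and for Mean on instances with $\eta^{1+\gamma}\le\epsilon$.*

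*Proof.* The upper bounds follow from Theorems 4.2 and 4.5. For the lower bounds, take $j=\lceil(N/c_1)^{1/\gamma}\rceil$, $\eta=1/j$ and $n=j\lceil N/c_1\rceil$. Set $\epsilon=\eta^{2+\gamma}$ for Median and $\epsilon=\eta^{1+\gamma}$ for Mean. Lemma 3.3 applies, and $nd/\epsilon$ is polynomial in $N$. This contradicts Claim 3.1. □

## 5 Conclusion and Future Work

We reduced the exponent of $n$ for Densest-kPoints-Median to $O(1/\epsilon)$ for every $k$. When outliers are few, the exponent of the running time is quadratic in the outlier fraction, up to a logarithmic factor. For the Mean version it is linear, and both rates are necessary under Gap-ETH. We made no attempt to optimize the constants, which are large.

Two gaps remain. For Median with few outliers, is the factor $\log(1/\eta)$ in the exponent necessary? For small $k$, where between $1/\sqrt\epsilon$ and $1/\epsilon$ does the true exponent of $n$ lie?

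## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[2] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.

[3] A. Carmel, R. Krauthgamer, and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

[4] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.

[5] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric median in nearly linear time. In *STOC*, 2016.

[6] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: sketches and approximation. In *FOCS*, 2023.

[7] B. Ding, Q. Ma, and R. Yang. Core-set techniques and BQP problem. CS598 report, UIUC, 2009.

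[8] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

[9] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

[10] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Information Theory*, 2010.

[11] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

[12] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

[13] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[14] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

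[15] S. Narayanan. Deterministic O(1)-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Computer and System Sciences*, 1991.

[17] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. In *SoCG*, 2018.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[19] V. Shenmaier. Approximation scheme for one problem of a vector subset choice. *Diskretn. Anal. Issled. Oper.*, 19(2):92–100, 2012.

[20] V. Shenmaier. A structural theorem for center-based clustering in high-dimensional Euclidean space. In *LOD*, 2019.

[21] V. Shenmaier. On the complexity of the geometric median problem with outliers. arXiv:2112.00519, 2021.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

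[23] E. Weiszfeld. Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tôhoku Mathematical Journal*, 1937.
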